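# A Short Convergence Proof for the Decentralized Riemannian Conjugate Gradient Method on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized Riemannian conjugate gradient descent (DRCGD) method of Chen et al. (2024) minimizes an average of local functions over the Stiefel manifold. Its published analysis passes through five lemmas, two auxiliary theorems, proximal smoothness and Zoutendijk's theorem. This paper replaces that analysis by one scalar recursion and one use of the Wolfe curvature condition. The proof takes about a page. It gives a limit in place of a limit inferior, together with a rate. The statement needs a correction: the original appendix works with sufficiently many communication rounds and with a bound on the search directions, and both must be hypotheses. The appendix claims the second as a lemma. We show by a counterexample that this lemma and the uncorrected theorem are false.

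## 1 Introduction

When data are spread over a network with no central server, each agent must compute locally and communicate only with its neighbours. Under an orthogonality constraint, as in principal component analysis, this leads to the problem

$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M, \tag{1}
$$

where $\mathcal M=\operatorname{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$ and only agent $i$ knows $f_i$.

In Euclidean space, decentralized gradient methods alternate averaging with local descent (Nedić & Ozdaglar, 2009). Averaging does not preserve $\mathcal M$, so consensus on the manifold needs its own analysis. S. Chen et al. (2021a;b) gave one based on retractions. Deng & Hu (2023) gave one based on projections, for any update with bounded directions.

Chen et al. (2024) combined the projected update with Fletcher–Reeves directions. Their Theorem 1 asserts that $\liminf_k\|\operatorname{grad}f(\bar x_k)\|^2=0$ at the mean iterates $\bar x_k$. The proof applies the centralized argument of Al-Baali (1985) and Sato (2022) to each agent. Wang et al. (2024, Section 2.1) questioned that proof, and a recent comparison lists DRCGD without a rate (Chen et al., 2026). We know of no other proof of the theorem.

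Our starting point is that the centralized argument is more than this setting needs. The step sizes tend to zero, so consecutive iterates approach each other. The curvature condition still demands that each step reduce the directional derivative by a fixed factor. These facts are compatible only if that derivative tends to zero. The contributions are the following.

1. We give a short, self-contained proof of global convergence (Theorem 1, Appendices A–D). It does not use proximal smoothness, Zoutendijk's theorem, the Armijo condition, a descent property or the restriction $c_2<1/2$.
2. The same proof gives $\|\operatorname{grad}f(\bar x_k)\|^2=\mathcal O(\alpha_k)$ along the whole sequence.
3. We show that the theorem cannot be proved exactly as printed. It fails even when every side condition in the original appendix is imposed, apart from the direction bound (Proposition 1). We therefore assume that bound. The counterexamples play no part in the convergence proof.

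## 2 Preliminaries

### 2.1 Notation

We write $f=\frac1n\sum_i f_i$ and $\mathbf x=(x_1,\dots,x_n)$. Inner products and norms are those of Frobenius. The mixing matrix is $W$, and $W^t_{ij}$ is an entry of its $t$-th power. In the convergence analysis, constants in $\mathcal O(\cdot)$ do not depend on the agent $i$ or the iteration $k$.

### 2.2 Riemannian manifold

Let $\mathcal P_{\mathcal M}(y)$ be a point of $\mathcal M$ nearest to $y$, or equivalently a maximizer of $\langle y,\cdot\rangle$ on $\mathcal M$. If $y$ has full column rank, this point is $y(y^\top y)^{-1/2}$. The orthogonal projection onto the tangent space $T_x\mathcal M$ is

$$
\mathcal P_x(y)=y-\tfrac12x(x^\top y+y^\top x), \tag{2}
$$

and $\operatorname{grad}f_i(x)=\mathcal P_x(\nabla f_i(x))$.

**Definition 1** (Absil et al., 2008). A *retraction* is a smooth map $\mathcal R:T\mathcal M\to\mathcal M$ with $\mathcal R_x(0)=x$ and $\mathrm D\mathcal R_x(0)=\mathrm{id}$. The *differentiated retraction* is $\mathscr T_\xi(\eta)=\mathrm D\mathcal R_x(\xi)[\eta]$.

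An example is the polar retraction $\mathcal R_x(\xi)=\mathcal P_{\mathcal M}(x+\xi)$. For any retraction, smoothness and the compactness of $\mathcal M$ give

$$
\mathscr T_\xi(\eta)=\eta+\mathcal O(\|\xi\|), \tag{3}
$$

uniformly over $x\in\mathcal M$ and bounded $\xi,\eta\in T_x\mathcal M$.

## 3 Consensus problem on Stiefel manifold

For $\mathbf x\in\mathcal M^n$, define the Euclidean mean, the induced mean, their distance and the spread of the agents:

$$
\hat x=\frac1n\sum_i x_i,\qquad \bar x=\mathcal P_{\mathcal M}(\hat x),\qquad \delta=\|\hat x-\bar x\|,\qquad \rho=\Big(\frac1n\sum_i\|x_i-\hat x\|^2\Big)^{1/2}.
$$

Fix $\gamma\in(0,1)$ and let $\mathcal N=\{\mathbf x:\delta\le\gamma/2\}$. The numbered assumptions below are those of Chen et al. (2024).

**Assumption 1.** The matrix $W$ is symmetric and doubly stochastic, $0<W_{ii}<1$, and its second largest singular value satisfies $\sigma_2<1$.

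Thus $W^t$ contracts deviations from the mean by the factor $\sigma_2^t$. In particular,

$$
\Big\|\sum_jW^t_{ij}x_j-\hat x\Big\|\le\sqrt n\,\sigma_2^t\rho. \tag{4}
$$

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

By (2), $\operatorname{grad}f_i$ is a sum of products of bounded Lipschitz maps on $\mathcal M$. It is therefore bounded and Lipschitz there.

The next lemma is the only further geometry we need. It is a variant of the quadratic estimates of S. Chen et al. (2021a, Lemma 1) and Deng & Hu (2023, Lemma 4.4).

**Lemma 1.** *Every $\mathbf x\in\mathcal M^n$ satisfies $\delta\le\rho^2\le r$.*

*Proof.* See Appendix A. ∎

## 4 Decentralized Riemannian conjugate gradient method

### 4.1 The algorithm

Write $g_{i,k}=\operatorname{grad}f_i(x_{i,k})$.

**Algorithm 1** (DRCGD). Choose $\mathbf x_0\in\mathcal M^n$, an integer $t\ge1$ and step sizes $\alpha_k=\mathcal O(1/\sqrt k)$. Set $\eta_{i,0}=-g_{i,0}$. For $k=0,1,\dots$, agent $i$ computes

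$$
x_{i,k+1}=\mathcal P_{\mathcal M}\Big(\sum_jW^t_{ij}x_{j,k}+\alpha_k\eta_{i,k}\Big),\qquad \beta_{i,k+1}=\frac{\|g_{i,k+1}\|^2}{\|g_{i,k}\|^2},
$$

$$
\eta_{i,k+1}=-g_{i,k+1}+\beta_{i,k+1}p_{i,k},\qquad p_{i,k}=\mathcal P_{x_{i,k+1}}\Big(\sum_jW^t_{ij}\eta_{j,k}\Big). \tag{5}
$$

The original analysis includes runs whose gradients vanish from some index on (see the proof of its Theorem 3). We include them too, and set $\beta_{i,k+1}=0$ when $g_{i,k}=0$.

**Assumption 3.** For constants $C>0$ and $0<c_1<c_2<1$:

(i) The sequence $\alpha_k$ decreases to $0$, $\alpha_{k+1}/\alpha_k\to1$, and $0<\alpha_k\le\gamma(1-\gamma)/(4C)$.

(ii) The Armijo condition $f_i(x_{i,k+1})\le f_i(x_{i,k})+c_1\alpha_k\langle g_{i,k},\eta_{i,k}\rangle$ holds.

(iii) The strong Wolfe curvature condition holds:

$$
|\langle g_{i,k+1},\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k})\rangle|\le c_2|\langle g_{i,k},\eta_{i,k}\rangle|. \tag{6}
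$$

### 4.2 Convergence analysis

Chen et al. (2024) also impose the following condition, which they call the extended assumption.

**Assumption 4.** For all $i$ and $k$, $\ |\langle g_{i,k+1},p_{i,k}\rangle|\le|\langle g_{i,k+1},\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k})\rangle|$.

Beyond these assumptions, their theorem lists only $\mathbf x_0\in\mathcal N$ and $\beta_{i,k}\le C$. Their appendix works under two more conditions, which we use in the form

$$
\sigma_2^t\le\frac1{32\sqrt{nr}}, \tag{7}
$$

$$
\|\eta_{i,k}\|\le B\quad\text{and}\quad\alpha_kB\le\frac1{16}\quad\text{for some constant }B. \tag{8}
$$

These constants are no more restrictive than theirs, because $\gamma(1-\gamma)\le1/4$. Their Lemmas 2 and 4 require $\sigma_2^t\le\gamma(1-\gamma)/(4\sqrt n\,\zeta)$, where $\zeta=2\sqrt r$ is the diameter of $\mathcal M$. This implies (7). The hypotheses of their Lemma 2, where the letter $C$ bounds the directions, imply (8) with $B=C$. Those of their Lemma 5 imply (8) with $B=2L_g$, where $L_g=L+2\max_i\max_{\mathcal M}\|\nabla f_i\|$. Hence the next theorem covers every run to which their consensus estimates apply.

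**Theorem 1** (Global convergence). *Let a run of Algorithm 1 satisfy Assumptions 1, 2, 3(iii) and 4, with $\alpha_k\to0$. Suppose that $\mathbf x_0\in\mathcal N$, that $\beta_{i,k}\le C$, and that (7) and (8) hold. Then*

$$
\lim_{k\to\infty}\max_i\|x_{i,k}-\bar x_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|\operatorname{grad}f(\bar x_k)\|^2=0.
$$

*If also $\alpha_{k+1}/\alpha_k\to1$, then both quantities are $\mathcal O(\alpha_k)$, and hence $\mathcal O(1/\sqrt k)$.*

*Proof.* See Appendices B–D. ∎

The original argument obtains a separate limit inferior for each agent, whereas its last step needs a common subsequence. Our proof gives full limits, so this difficulty does not arise. Remark 1 in Appendix D gives a variant that allows unbounded directions.

## 5 Counterexamples

Lemma 4 of Chen et al. (2024) derives $\|\eta_{i,k}\|\le2L_g$ from $\beta_{i,k}\le C$. Its proof bounds $\|p_{i,k}\|$ by $\|\sum_j(W^t_{ij}-\frac1n)\eta_{j,k}\|$. This discards the mean direction: the second quantity is zero whenever all directions agree.

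We show that neither (7) nor (8) can be deleted from Theorem 1. Throughout this section $\gamma=1/2$, and $W_2=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$.

**Example 1** (Without (7)). On the unit circle, place nine agents at $(1,0)$ and a tenth at $(-1,0)$, so that $\delta_0=1/5$. Take $W=\frac34I+\frac1{40}\mathbf 1\mathbf 1^\top$ and $t=1$. Let $f_1=\dots=f_9=0$, and let $f_{10}$ be critical at $(-1,0)$ but not at $(1,0)$. All directions vanish and no agent moves. Thus $\bar x_k=(1,0)$ for all $k$, and this point is not critical for $f$.

**Example 2** (Without (8)). On the unit circle, take $W=W_2$, any $t$, and any step sizes satisfying Assumption 3(i). Start the two agents at $(4/5,\pm3/5)$, with local functions $(y,z)\mapsto\mp5z/(3\alpha_0)$. Their first steps $\alpha_0\eta_{i,0}$ are $(-4/5,\pm16/15)$, so they land on their minimizers $(0,\pm1)$ and stay there. Assumptions 1–4 hold with $c_1\le3/8$, and every $\beta_{i,k}$ is zero. However, $\hat x_k=0$ for $k\ge1$, so any point may serve as $\bar x_k$. Changing $f_1$ near $(-1,0)$ makes that point non-critical for $f$ and does not affect the run.

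Example 2 uses a step that is large compared with $1/L_g$, and it relies on a particular choice of $\bar x_k$. The next result removes both features. It also meets the other side conditions of the original appendix, including the norm inequality assumed inside the proof of its Theorem 3.

**Proposition 1.** *Let $\mathcal M=\operatorname{St}(8,3)$ and $W=W_2$, and use the polar retraction. There is a constant $C$ such that, for every sufficiently large $t$, some smooth $f_1,f_2$ and some run with $\alpha_k=\Theta(1/\sqrt k)$ have the following properties.*

*(i) Assumptions 1–4 hold for all $0<c_1<c_2<1$. Moreover $\mathbf x_0\in\mathcal N$ and $\beta_{i,k}\le C$.*

*(ii) We have $\alpha_k\le\gamma(1-\gamma)/(8L_g)$ and $\|\sum_jW^t_{ij}\eta_{j,k}\|\le\|\eta_{i,k}\|$. Also $g_{i,k}=\eta_{i,k}=0$ for $k\ge4$, so Zoutendijk's series is a finite sum.*

*(iii) For every choice of the nearest points $\bar x_k$, $\ \inf_{k\ge4}\|\operatorname{grad}f(\bar x_k)\|>0$.*

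*Proof.* See Appendix E. ∎

## 6 Conclusion

Global convergence of DRCGD follows from a scalar recursion for the spread and from the curvature condition. The bound on the Fletcher–Reeves coefficients does not control the search directions, so a separate hypothesis on them is needed. The proof also shows that the line-search assumptions are strong: they force every accumulation point of $\bar x_k$ to be critical for each $f_i$. Problems whose local functions have no common critical point call for different step-size conditions.

## A Proof of Lemma 1

Let $\hat x=U\operatorname{diag}(\nu_1,\dots,\nu_r)V^\top$ be a thin singular value decomposition. Each $x_i$ has operator norm $1$, so $0\le\nu_j\le1$. Since $UV^\top\in\mathcal M$ and $\|x_i\|^2=r$,

$$
\delta\le\|\hat x-UV^\top\|\le\sum_j(1-\nu_j)\le\sum_j(1-\nu_j^2)=r-\|\hat x\|^2=\rho^2\le r.\qquad∎
$$

## B Convergence of consensus error

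Let $\ell_k=\alpha_k\max_i\|\eta_{i,k}\|$ be the longest step at iteration $k$.

**Lemma 2.** *Suppose that Assumption 1 and (7) hold, that $\mathbf x_0\in\mathcal N$, and that $\ell_k\le1/16$ for all $k$. Then, for $k\ge1$,*

$$
\rho_{k+1}\le\max_i\|x_{i,k+1}-\hat x_k\|\le\tfrac{13}{16}\rho_k+2\ell_k. \tag{9}
$$

*Proof.* The first inequality holds for all $k\ge0$, because the mean minimizes the mean squared distance.

Put $y=\sum_jW^t_{ij}x_{j,k}+\alpha_k\eta_{i,k}$. The point $x_{i,k+1}$ is at least as close to $y$ as $\bar x_k$ is. Together with (4) and (7), this gives

$$
\|x_{i,k+1}-\hat x_k\|\le\|\bar x_k-y\|+\|y-\hat x_k\|\le\delta_k+2\|y-\hat x_k\|\le\delta_k+\frac{\rho_k}{16\sqrt r}+2\ell_k. \tag{10}
$$

If $\delta_k\le\frac9{16}$, then (10) and Lemma 1 give $\rho_{k+1}\le\frac9{16}+\frac1{16}+\frac2{16}=\frac34$, and hence $\delta_{k+1}\le\frac9{16}$. Since $\delta_0\le\frac12$, induction shows that $\rho_k\le\frac34$ for all $k\ge1$. Now substitute $\delta_k\le\rho_k^2\le\frac34\rho_k$ into (10). ∎

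The nearest-point comparison in (10) is standard, and also occurs in Deng & Hu (2023, Lemma 3.2).

## C Convergence of each agent

**Lemma 3.** *Under the hypotheses of Theorem 1, put $\epsilon_k=\rho_k+\alpha_k$. Then $\|g_{i,k+1}\|^2=\mathcal O(\epsilon_k+\epsilon_{k+1})$.*

*Proof.* Fix $i$ and let $s_k=-\langle g_{i,k},\eta_{i,k}\rangle$. By (8), (9) and $\|x_{i,k}-\hat x_k\|\le\sqrt n\rho_k$, we have $\|x_{i,k+1}-x_{i,k}\|=\mathcal O(\epsilon_k)$. Hence $g_{i,k+1}=g_{i,k}+\mathcal O(\epsilon_k)$. By (3), $\mathscr T_{\alpha_k\eta_{i,k}}(\eta_{i,k})=\eta_{i,k}+\mathcal O(\epsilon_k)$. All these vectors are bounded, so (6) becomes

$$
|s_k|\le c_2|s_k|+\mathcal O(\epsilon_k).
$$

As $c_2<1$, it follows that $s_k=\mathcal O(\epsilon_k)$.

Next take the inner product of (5) with $g_{i,k+1}$. Assumption 4 and (6) yield

$$
\big|\,\|g_{i,k+1}\|^2-s_{k+1}\big|=\beta_{i,k+1}|\langle g_{i,k+1},p_{i,k}\rangle|\le c_2\beta_{i,k+1}|s_k|. \tag{11}
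$$

Therefore $\|g_{i,k+1}\|^2\le|s_{k+1}|+C|s_k|=\mathcal O(\epsilon_k+\epsilon_{k+1})$. ∎

The first half adapts the classical use of the curvature condition by Wolfe (1969). Inequality (11) is the opening step of the argument of Al-Baali (1985).

## D Global convergence

*Proof of Theorem 1.* The sequence $\rho_k$ is bounded, and $\ell_k\le B\alpha_k\to0$. Taking upper limits in (9) gives $\rho_k\to0$. Lemma 3 then gives $g_{i,k}\to0$ for every $i$. By Lemma 1 and the Lipschitz continuity of $\operatorname{grad}f_i$,

$$
\|x_{i,k}-\bar x_k\|\le\sqrt n\rho_k+\rho_k^2,\qquad\|\operatorname{grad}f(\bar x_k)\|\le\max_i\|g_{i,k}\|+\mathcal O(\rho_k). \tag{12}
$$

Both limits follow.

If $\alpha_{k+1}/\alpha_k\to1$, then (9) gives $\rho_{k+1}/\alpha_{k+1}\le\frac78\rho_k/\alpha_k+3B$ for large $k$. Thus $\rho_k=\mathcal O(\alpha_k)$, and the rates follow from Lemma 3 and (12). ∎

**Remark 1** (Unbounded directions). Replace (8) by $\ell_k\le1/16$ and $\ell_k\to0$. Suppose also that the Armijo condition holds, that $c_2<1/2$, and that $\sum_k\alpha_k=\infty$. Then $\liminf_k\|\operatorname{grad}f(\bar x_k)\|=0$.

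Indeed, (9) still gives $\rho_k\to0$. Al-Baali's induction, applied to (11), gives $(1-2c_2)\|g_{i,k}\|^2\le s_k\le2\|g_{i,k}\|^2$. Summing the Armijo inequalities over $i$ and $k$ then gives $\sum_k\alpha_k\sum_i\|g_{i,k}\|^2<\infty$. Hence $\liminf_k\max_i\|g_{i,k}\|=0$, and (12) applies.

## E Proof of Proposition 1

As is usual for such examples (Powell, 1984), we prescribe the gradients first and fit the functions afterwards. Four small gradients of rapidly varying size will drive the second columns of the two agents to opposite vectors. Parameters are fixed in this order: $\lambda$ large, $\tau>0$ small, and $\sigma=2^{-t}$ small. Matrices are written as lists of columns, and $x^{(j)}$ is column $j$ of $x$.

**Step 1: reduction to one agent.** Let $x^*$ be obtained from $x$ by changing the signs of rows 2 and 8, and then the sign of column 2. This is a linear isometric involution that preserves $\mathcal M$. We take $f_2(x)=f_1(x^*)$ and $x_{2,0}=x_{1,0}^*$, so agent 2 remains the mirror image of agent 1. Mixing then acts on agent 1 by

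$$
\Pi_\sigma y=\tfrac{1+\sigma}2y+\tfrac{1-\sigma}2y^*.
$$

This map does not increase norms, which gives the norm inequality in (ii).

Let $\alpha_k=a/\sqrt{1+\sigma k}$, with $a>0$ chosen later. Put $x_k=x_{1,k}$, $\xi_k=a\eta_{1,k}$ and $h_k=-ag_{1,k}$. The algorithm becomes

$$
x_{k+1}=\mathcal P_{\mathcal M}\Big(\Pi_\sigma x_k+\frac{\xi_k}{\sqrt{1+\sigma k}}\Big),\qquad \xi_{k+1}=h_{k+1}+\beta_{k+1}\mathcal P_{x_{k+1}}(\Pi_\sigma\xi_k), \tag{13}
$$

with $\xi_0=h_0$ and $\beta_{k+1}=\|h_{k+1}\|^2/\|h_k\|^2$.

In every matrix of (13), the first two columns will lie in $\operatorname{span}(e_1,e_2,e_3)$ and the third in $\operatorname{span}(e_4,\dots,e_8)$. Write $x_k=(X_k,z_k)$ and $\xi_k=(\Xi_k,w_k)$ accordingly. The projections act on the two blocks separately, and we keep the same symbols for them. On the first block, $\Pi=\Pi_0$ deletes the $e_2$-component of column 1 and keeps only the $e_2$-component of column 2. By (2),

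$$
\mathcal P_X(y,0)=\Big(y-\langle X^{(1)},y\rangle X^{(1)}-\tfrac12\langle X^{(2)},y\rangle X^{(2)},\ -\tfrac12\langle X^{(2)},y\rangle X^{(1)}\Big). \tag{14}
$$

**Step 2: the gradients.** Put $p=(e_1-e_3)/\sqrt2$ and $u=(e_1+e_3)/\sqrt2$. We aim for $X_1=(p,e_2)$ and, when $\sigma=0$, for

$$
X_2=\mathcal P_{\mathcal M}\big(e_1-\tau(\lambda+1)e_2,\ \ e_2+\tau(\lambda+1)e_1+\tau(\lambda-1)e_3\big).
$$

The perturbation of $(e_1,e_2)$ is tangent, so the projection changes this matrix only by $\mathcal O(\tau^2)$.

Following Kaneko et al. (2013), we invert the polar retraction by solving $X_1^\top X_2H+HX_2^\top X_1=2I$ for symmetric $H$. At $\tau=0$ we have $X_1^\top X_2=\operatorname{diag}(1/\sqrt2,1)$, so this linear system is nonsingular. Hence $H=\operatorname{diag}(\sqrt2,1)+\mathcal O(\tau)$ is positive definite. It follows that $X_2H-X_1$ is tangent at $X_1$ and that $\mathcal P_{\mathcal M}(X_2H)=X_2$.

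Since $X_1^*=X_1$, we can split this tangent vector into two tangent parts:

$$
X_2H-X_1=(bu,0)+A,\qquad A^*=-A,\quad b=1+\mathcal O(\tau),\quad A=\mathcal O(\tau).
$$

Here $A\ne0$, because $X_2^*\ne X_2$. Define $\theta\in(0,\pi/2)$ by $\|A\|^2\cos^2\theta=2b\sin\theta$, so that $\theta=\mathcal O(\tau^2)$. Set

$$
x_0=\big(p\cos\theta-u\sin\theta,\ e_2,\ \tfrac45e_4+\tfrac35e_8\big),\qquad h_0=\tan\theta\,\big(p\sin\theta+u\cos\theta,\ 0,\ e_5\big),
$$

$$
h_1=(A,0),\qquad h_2=\sqrt{\beta_2}\,\|h_1\|\,(0,0,e_6),\qquad h_3=\sqrt\beta\,\|h_2\|\,(0,0,e_7),
$$

and $h_k=0$ for $k\ge4$. Here $\beta_2=\sqrt2/(b\tau)$, and $\beta=\beta_3\in(0,2]$ is still free.

Then $\delta_0=1/5$, so $\mathbf x_0\in\mathcal N$, and every $h_k$ is $\mathcal O(\sqrt\tau)$. For every $\sigma$, (13) gives

$$
X_1=(p,e_2),\qquad\beta_1=b/\sin\theta,\qquad\Xi_1=(bu,0)+A.
$$

For $\sigma=0$ it therefore gives the prescribed $X_2$. Each $h_k$ is tangent at $x_k$. For $k=2,3$, this holds because $h_k$ is supported in a row where $x_k$ vanishes.

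**Step 3: the limit $\tau\to0$ with $\sigma=0$.** Put

$$
\mu=\sqrt{1+\lambda^2},\qquad v=(e_2-\lambda e_1)/\mu,\qquad\psi=\langle v,e_1+e_2\rangle.
$$

The inner products of $e_1+e_3$ with the two columns of $X_2$ are $1$ and $2\lambda\tau$, up to $\mathcal O(\tau^2)$. So (14) gives

$$
\Xi_2=\tau^{-1}\mathcal P_{X_2}(e_1+e_3,0)=(\tau^{-1}e_3+e_2,\ -\lambda e_1)+\mathcal O(\tau),
$$

$$
Y:=\Pi X_2+\Xi_2=(\tau^{-1}e_3+e_1+e_2,\ \mu v)+\mathcal O(\tau).
$$

The normalized columns of $Y$ tend to the orthogonal vectors $e_3$ and $v$. Gram–Schmidt orthonormalization of $Y$ thus shows that the maximizer $X_3=\mathcal P_{\mathcal M}(Y)$ satisfies $\langle Y,X_3\rangle\ge\|Y^{(1)}\|+\|Y^{(2)}\|-o(1)$. This forces $X_3\to(e_3,v)$. Since $Y$ is normal at $X_3$,

$$
\mathcal P_{X_3}(\Pi\Xi_2)=-\mathcal P_{X_3}(Y-\Pi\Xi_2)\longrightarrow-\mathcal P_{(e_3,v)}(e_1+e_2,\ \mu v).
$$

The matrix $(0,\mu v)$ is normal at $(e_3,v)$. By (14), $\Pi X_3+\Xi_3$ therefore converges, uniformly in $\beta$, to

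$$
Z(\beta)=\Big(e_3-\beta\big(e_1+e_2-\tfrac\psi2v\big),\ \ \tfrac1\mu e_2+\tfrac{\beta\psi}2e_3\Big).
$$

This matrix has rank two for all $\beta\in[0,2]$. That is clear for $\beta=0$. For $\beta>0$, the first column has a nonzero $e_1$-component because $|\psi|\le\sqrt2$, while the second column is nonzero and has none.

Let $m(\beta)$ be the $(2,2)$ entry of $\mathcal P_{\mathcal M}(Z(\beta))$. Then $m(0)=1$. As $\lambda\to\infty$,

$$
Z(2)\to(e_3-e_1-2e_2,\ -e_3),\qquad\text{with Gram matrix}\quad G=\begin{pmatrix}6&-1\\-1&1\end{pmatrix}.
$$

The matrix $G^{-1/2}$ is a positive combination of $G^{-1}$ and $I$, so its off-diagonal entry is positive. Hence $m(2)\to-2(G^{-1/2})_{12}<0$. Fix $\lambda$ with $m(2)<0$, and then fix $\beta_*\in(0,2)$ with $m(\beta_*)>0$.

For the third column, (13) gives successively

$$
z_1\to e_4,\qquad w_1\to e_5,\qquad z_2\to\frac{e_4+e_5}{\sqrt2},\qquad \tau w_2\to\frac{e_5-e_4}{\sqrt2},\qquad z_3\to\frac{e_5-e_4}{\sqrt2}.
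$$

Since $\mathcal P_{z_3}(w_2)=-\mathcal P_{z_3}(z_2)$, we also have $w_3\to-\beta(e_4+e_5)/\sqrt2$. Thus $z_1,\dots,z_4$ tend to the points at angles $0$, $\pi/4$, $3\pi/4$ and $3\pi/4+\arctan\beta$ on the unit circle of $\operatorname{span}(e_4,e_5)$. The point $z_0$ lies off this circle. So there is $\kappa>0$ such that $z_0,\dots,z_4$ are more than $3\kappa$ apart, for all small $\tau$ and all $\beta\in[\beta_*,2]$.

**Step 4: the agents separate permanently.** Fix a small $\tau$. All the matrices projected so far have full rank, so $x_1,\dots,x_4$ are continuous in $(\sigma,\beta)$ near $\{0\}\times[\beta_*,2]$. For each small $\sigma>0$, the intermediate value theorem gives $\beta\in[\beta_*,2]$ for which the $(2,2)$ entry of $x_4$ is zero. The separation of $z_0,\dots,z_4$ persists.

Let $q=x_4^{(2)}$, which is orthogonal to $e_2$. Let $\bar z$ be the normalization of $z_4$ with its $e_8$-component deleted. That component vanishes at $\sigma=0$, so we may assume $\|z_4-\bar z\|<\kappa/2$.

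For $k\ge4$ we have $\xi_k=0$ and $x_{k+1}=\mathcal P_{\mathcal M}(\Pi_\sigma x_k)$. If $x_k^{(2)}=q$, then $\Pi_\sigma$ multiplies the $e_2$-component of column 1, all of column 2, and the $e_8$-component of column 3 by $\sigma$. The columns stay orthogonal and nonzero, so the projection only normalizes them. By induction,

$$
x_k^{(2)}=q\quad\text{and}\quad\|z_k-\bar z\|<\kappa/2\qquad(k\ge4).
$$

The mean $\hat x_k=\Pi x_k$ has orthogonal columns, and its third column is a positive multiple of $\bar z$. Every maximizer $\bar x_k$ of $\langle\hat x_k,\cdot\rangle$ therefore has third column $\bar z$.

**Step 5: the functions.** Let $\chi$ be a smooth function equal to $1$ on the ball of radius $\kappa/2$ and to $0$ outside the ball of radius $\kappa$. Define

$$
F(x)=\sum_{k=0}^3\chi(x^{(3)}-z_k)\big((4-k)\sqrt\tau-\langle h_k,x-x_k\rangle\big)+\sqrt\tau\,\chi(x^{(3)}-\bar z)\,\|x^{(2)}-q\|^2\langle e_1,x^{(3)}\rangle.
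$$

Let $f_1=\chi_0F/a$, where $\chi_0$ is a fixed smooth, compactly supported function equal to $1$ near $\mathcal M$. The five terms of $F$ have disjoint supports, so $a\nabla f_1(x_k)=-h_k$ for all $k$. Hence (13) is indeed the run of Algorithm 1.

Both $aL_g$ and $\|h_k\|$ are $\mathcal O(\sqrt\tau)$, uniformly in $a$, $\sigma$ and $\beta$. We may therefore take $\tau$ in Step 4 so small that $aL_g\le1/32$ and $\|h_k\|^2\le\sqrt\tau$. Set $C=\max\{\beta_1,\beta_2,2\}$ and $a=1/(32C)$. Neither depends on $\sigma$. This gives Assumption 3(i), the bound $\beta_{i,k}\le C$, and the step-size bound in (ii).

Next, $h_{k+1}$ is orthogonal both to $\Pi_\sigma\xi_k$ and to the curve $s\mapsto\mathcal R_{x_k}(s\xi_k)$:

- For $k=0$, their first blocks are fixed by the mirror map, while $h_1=(A,0)$ and $A^*=-A$.
- For $k=1,2$, they vanish in the row that supports $h_{k+1}$.
- For $k\ge3$, we have $h_{k+1}=0$.

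Both sides of Assumption 4 are thus zero, and (6) holds. It also follows that $\langle h_k,\xi_k\rangle=\|h_k\|^2$. The Armijo condition then asks $F$ to decrease by $c_1(\alpha_k/a)\|h_k\|^2\le\|h_k\|^2$. This holds because $F$ drops by $\sqrt\tau$ in each of the first four steps and is zero at all later iterates. This proves (i) and (ii).

Finally, let $k\ge4$. For $x\in\mathcal M$ near $\bar x_k$,

$$
af(x)=\frac{\sqrt\tau}2\big(\|x^{(2)}-q\|^2+\|x^{(2)}+q\|^2\big)\langle e_1,x^{(3)}\rangle=2\sqrt\tau\,\langle e_1,x^{(3)}\rangle.
$$

Since $\bar z\perp e_1$, formula (2) shows that the normal component of $(0,0,e_1)$ at $\bar x_k$ has squared norm at most $1/2$. Hence $\|\operatorname{grad}f(\bar x_k)\|^2\ge2\tau/a^2$, which proves (iii). ∎
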